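# Quantum information complexity of the zero-error exclusion game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zero-error exclusion game, Alice holds $n$ bits and sends one message, after which Bob must rule out one value of the $m$ bits he is asked about. The known product-state strategy reveals $\Theta(nm^{-2}\log m)$ bits of information, which tends to zero when $m\gg\sqrt{n\log n}$. We ask how early, and how fast, the revealed information can be made to vanish. For $2\le m\le\sqrt n$ we prove that the product strategy is optimal up to a constant factor. For $m\ge\sqrt n$ we determine the quantum information complexity up to a factor polynomial in $m^2/n$. It passes from diverging to vanishing at $m=(1+o(1))\sqrt{n\ln\ln n}$, equals $e^{-(1+o(1))m^2/n}$ for $\sqrt{n\log\log n}\ll m\ll n$, and is exponentially small in $n$ for linear $m$. The lower bounds allow mixed messages and arbitrary prior entanglement. For $2\ln\ln n\le m^2/n\le(\ln n)/400$ we also show that $\Omega(\log n)$ qubits must be sent whatever entanglement is shared. Hence the doubly infinite gap between quantum information and communication persists in the entanglement-assisted one-way model.

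## I. Introduction

Communication complexity [1] counts the bits or qubits that separated players must exchange to solve a problem. Information complexity [2] counts what those messages must disclose about the inputs. When no error is tolerated, the two quantities can be very far apart.

A striking example is the exclusion game of Perry, Jain, and Oppenheim (PJO) [3]. Alice has $x\in\{0,1\}^n$ and Bob has a set $y$ of $m$ positions. After one message from Alice, Bob must name a string different from the restriction $x_y$. For $m\in o(n)$, a classical message has to disclose $n-o(n)$ bits. PJO encoded each bit in one of two nearly parallel qubit states and let Bob apply the Pusey-Barrett-Rudolph measurement [4]. This discloses only $\Theta(nm^{-2}\log m)$ bits. Liu, Perry, Zhu, Koh, and Aaronson [5] then found a range of $m$ in which this cost vanishes while, without prior entanglement, $\Omega(\log n)$ qubits must be sent. They called a subconstant versus superconstant gap *doubly infinite*.

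Ref. [5] studies the large side of this gap. We study the small side: *from which $m$ on does the information vanish, and at what rate?* The PJO bound suggests a polynomial rate and a threshold at $\sqrt{n\log n}$. Their angle is the smallest one that works for their product states [6], although they left optimal strategies for general $m$ open. To our knowledge, no smaller information cost has been obtained since, and no matching lower bound.

Both suggestions turn out to be wrong. Write $\kappa=m^2/n$. As $\kappa$ grows, a message whose qubits are entangled with one another makes the information decay exponentially in $\kappa$, and we prove that no strategy has a better exponent. A second lower bound shows that a factor $\log n$ in front of the exponential is unavoidable. Together these place the threshold at $\kappa\sim\ln\ln n$. Table I summarizes the results.

| Regime | PJO cost | Quantum information complexity |
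|---|---|---|
| $2\le m\le\sqrt n$ | $\Theta(\kappa^{-1}\log m)$ | $\Theta(\kappa^{-1}\log m)$ |
| $1\le\kappa\le(\ln n)/100$ | $\Theta(\kappa^{-1}\log n)$ | between $\Omega(e^{-\kappa}\log n)$ and $O(\kappa e^{-\kappa}\log n)$ |
| $\sqrt{n\log\log n}\ll m\ll n$ | $\Theta(\kappa^{-1}\log n)$ | $e^{-(1+o(1))\kappa}$ |
| $m=\lfloor\alpha n\rfloor$, $0<\alpha\le1$ | $\Theta(n^{-1}\log n)$ | $2^{-(E(\alpha)+o(1))n}$, with $E$ as in Corollary 6 |

*Table I. Information needed for zero-error exclusion.*

Ref. [5] also asked how large the gap between information and communication can be with prior entanglement. With constant error, such entanglement lets a one-way message of small information be compressed to a constant number of bits [7]. (For interactive protocols an exponential separation is known [8].) PJO showed that for linear $m$ their own game needs only constant entanglement-assisted communication if Alice may occasionally abort. We show that the doubly infinite gap nevertheless survives both entanglement and aborts, in the range $2\ln\ln n\le\kappa\le(\ln n)/400$. The PJO cost does not vanish anywhere in this range, so the new strategy is essential.

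We use several earlier ideas. Bob's measurement rests on a known criterion for excluding symmetric pure states, which compares the largest amplitude with the sum of the others [9–11]. Fourier analysis of operator-valued encodings appears in Ref. [12], and Ref. [13] uses it to bound the message dimension in a different exclusion task. Our main technical step, Lemma 9, is related to the classical principle that functions of small influence are weakly correlated with majority-like functions [14, 15]. We pass from operators to distributions in the manner of Nussbaum and Szkoła [16].

## II. Exclusion game and its complexities

We write $\mathrm{EXC}_{n,m}$ for the zero-error game, with $2\le m\le n$. We write $\log$ for the binary logarithm and $h$ for the binary entropy. Subsets are identified with their indicator strings, and $\chi_s(x)=(-1)^{x\cdot s}$. Unless stated otherwise, $\mathbb E$ is the average over uniform $x$. Implied constants are absolute.

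Let $B$ be everything that Bob holds after the message arrives: the message, any public coins, and his share of any prior entanglement. Its Hilbert space may be any separable one. (Continuous public coins are handled by conditioning on them.) A winning strategy gives states $\rho_x$ on $B$ and, for each $y$, a positive operator-valued measure (POVM) $\{M^y_z\}_{z\in\{0,1\}^y}$ such that

$$\operatorname{Tr}\rho_xM^y_{x_y}=0\qquad\text{for all }x,y.\tag{1}$$

Following Ref. [5], the information cost is the supremum of $I(X:B|Y)$ over input distributions. The information complexity $\bar Q_{IC}$ is the infimum of this cost over winning strategies.

Our upper bounds hold for every input distribution and use an $n$-qubit pure message with no prior entanglement. Our lower bounds allow prior entanglement and hold already for independent uniform inputs, where

$$I(X:B|Y)=\mathbb E\,D(\rho_x\|\sigma),\qquad\sigma=\mathbb E\rho_x.\tag{2}$$

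Here $D$ is the quantum relative entropy. The estimates below therefore apply whether or not entanglement is shared.

One combinatorial quantity controls the answer. Let $\pi_k=\binom mk/\binom nk$ be the probability that a uniformly random $y$ contains a given $k$-element set, and define

$$\Lambda=\Lambda_{n,m}=\sum_{s\subseteq[n]}\pi_{|s|}^2=\sum_{k=0}^m\frac{\binom mk^2}{\binom nk}.\tag{3}$$

**Lemma 1.** *We have $\max\{1+\kappa,2^\kappa\}\le\Lambda\le e^\kappa$. If $1\le\kappa\le\ln n$ and $n$ is large, then $\Lambda\ge e^\kappa/4$. If $\kappa\to\infty$ and $m\in o(n)$, then $\ln\Lambda=(1-o(1))\kappa$.*

The proof is in Appendix A.

## III. Exponentially small information cost

Consider messages of the form

$$|\psi_x\rangle\ \propto\sum_{r\subseteq[n]}a_{|r|}\,\chi_r(x)\,|r\rangle,\qquad1=a_0\ge a_1\ge\dots\ge a_n\ge0.\tag{4}$$

The PJO message is the case $a_k=(2^{1/m}-1)^k$. In it, the $x$-dependence is carried mainly by strings of weight one when $\kappa$ is large. It is much cheaper to carry it on strings of weight about $\kappa$.

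**Theorem 2.** *For $m\ge\sqrt n$, $\bar Q_{IC}(\mathrm{EXC}_{n,m})\in O(\kappa\Lambda^{-1}\log n)$.*

*Proof.* We outline the argument, which is completed in Appendix B. Bob measures the qubits outside $y$ in the computational basis. If the outcome has weight $i$, he can then exclude with certainty provided that

$$a_i\le\sum_{k=1}^m\binom mk a_{i+k}.\tag{5}$$

For $i=0$, the solution with the smallest total weight on $r\ne\emptyset$ is $a_k=\pi_k/(\Lambda-1)$ for $k\geq1$. That weight is $1/(\Lambda-1)$. Raising the far tail of this sequence enforces the conditions for $i\ge1$ and at most doubles the weight. The message thus equals $|0\cdots0\rangle$ up to weight $O(1/\Lambda)$, and its mean Hamming weight is $O(\kappa/\Lambda)$. These facts bound its entropy. ∎

## IV. Lower bounds on information complexity

Fix Bob's POVMs. For $T\subseteq[n]$ with $|T|\ge m$, average over the $m$-element subsets of $T$ to define

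$$F_T(x)=\mathbb E_{y\subseteq T}\,2^mM^y_{x_y}.$$

Set $F_T=0$ if $|T|<m$. Let $\Pi_T(x)$ project onto $\ker F_T(x)=\bigcap_{y\subseteq T}\ker M^y_{x_y}$, and write $\Pi(x)=\Pi_{[n]}(x)$. By Eq. (1), $\rho_x$ is supported in the range of $\Pi(x)$.

We have $2^mM^y_{x_y}=\sum_{s\subseteq y}\chi_s(x)U^y_s$, where $U^y_s=\sum_z\chi_s(z)M^y_z$ is a Hermitian contraction and $U^y_\emptyset=\mathbb 1$. For $|T|\geq m$, the Fourier coefficients of $F_T=\sum_{s\subseteq T}\hat F_T(s)\chi_s$ therefore satisfy

$$\hat F_T(\emptyset)=\mathbb 1,\qquad\|\hat F_T(s)\|\le\Pr_{y\subseteq T}[s\subseteq y]\le(m/|T|)^{|s|}.\tag{6}$$

Parseval's identity gives $\mathbb EF_T^2\le\Lambda_{|T|,m}\mathbb 1$. Hence, for any $L\ge\Lambda_{|T|,m}$,

$$\Pi_T(x)\le\big(\mathbb 1-F_T(x)/L\big)^2,\qquad\mathbb E\big(\mathbb 1-F_T/L\big)^2\le(1-1/L)\,\mathbb 1.\tag{7}$$

This already shows that the exponent in Theorem 2 is optimal.

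**Theorem 3.** *For all $2\le m\le n$, $\bar Q_{IC}(\mathrm{EXC}_{n,m})\ge-\log(1-1/\Lambda)\ge1/\Lambda$.*

*Proof.* The measurement $\{\Pi(x),\mathbb 1-\Pi(x)\}$ gives its first outcome with certainty on $\rho_x$. By data processing, $D(\rho_x\|\sigma)\ge-\log\operatorname{Tr}\sigma\Pi(x)$. Equation (7) with $T=[n]$ gives $\mathbb E\operatorname{Tr}\sigma\Pi(x)\le1-1/\Lambda$. Now apply Jensen's inequality to Eq. (2). ∎

Theorem 3 does not account for the factor $\log n$ in Theorem 2. For pure messages this factor comes from the many dimensions that the perturbation occupies. One might hope to avoid it with mixed messages, whose average state can be nearly flat. The next theorem rules this out.

**Theorem 4.** *(a) If $n$ is large and $1\le\kappa\le(\ln n)/100$, then $\bar Q_{IC}(\mathrm{EXC}_{n,m})\in\Omega(e^{-\kappa}\log n)$.*

*(b) If $2\le m\le\sqrt n$, then $\bar Q_{IC}(\mathrm{EXC}_{n,m})\in\Omega(nm^{-2}\log m)$.*

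*Proof.* The full argument is in Appendices C and D. Let $P$ be any fixed projector of finite rank. The operator $P\Pi_T(x)P$ decreases as $T$ grows. So for some large $T$, flipping one bit of $x$ changes it very little in trace norm. It is then almost uncorrelated with the smooth upper bound in Eq. (7), and so it obeys the *averaged* form of that bound at almost every $x$. Taking $P$ to be a spectral projector of $\sigma$, we find that an $\Omega(e^{-\kappa})$ fraction of $\rho_x$ lies where the eigenvalues of $\sigma$ are polynomially smaller than those of $\rho_x$. That fraction contributes $\Omega(e^{-\kappa}\log n)$ to Eq. (2). Part (b) follows by applying (a) to blocks of $m^2$ bits. ∎

These bounds cover the whole range of $m$.

**Corollary 5.** *For $2\le m\le\sqrt n$, $\bar Q_{IC}\in\Theta(nm^{-2}\log m)$, and the PJO strategy is optimal up to a constant factor. For $m\ge\sqrt n$, there are absolute constants $c,C>0$ such that*

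$$\frac c\kappa\cdot\frac{\log n}\Lambda\ \le\ \bar Q_{IC}\ \le\ C\kappa\cdot\frac{\log n}\Lambda.$$

*Proof.* The first statement combines Theorem 4(b) with the PJO upper bound, which is rederived in Appendix B. In the second, the upper bound is Theorem 2. The lower bound follows from Theorem 4(a) and Lemma 1 when $n$ is large and $\kappa\le(\ln n)/100$, and from Theorem 3 otherwise. ∎

**Corollary 6.** *Let $n\to\infty$ with $m\geq2$.*

1. *If $\kappa-\ln\ln n\to-\infty$, then $\bar Q_{IC}\to\infty$. If $\kappa-\ln\ln n-\ln\ln\ln n\to+\infty$, then $\bar Q_{IC}\to0$.*
2. *If $\kappa/\ln\ln n\to\infty$ and $m\in o(n)$, then $\bar Q_{IC}=e^{-(1+o(1))\kappa}$.*
3. *If $m=\lfloor\alpha n\rfloor$ with $0<\alpha\le1$ fixed, then $\bar Q_{IC}=2^{-(E(\alpha)+o(1))n}$, where*
$$E(\alpha)=\max_{0\le\beta\le\alpha}\big[2\alpha\,h(\beta/\alpha)-h(\beta)\big]\ \ge\ \alpha^2.$$

*Proof.* Divergence follows from Theorem 4, since $nm^{-2}\log m\ge\frac12\log n$ for $2\le m\le\sqrt n$. Vanishing follows from Theorem 2, using $\Lambda\ge e^\kappa/4$ when $\kappa\le\ln n$ and $\Lambda\ge2^\kappa$ otherwise. Item 2 follows from Corollary 5 and Lemma 1. For item 3, apply Stirling's formula to the largest term of Eq. (3), and use $\Lambda\ge2^\kappa$ for the last inequality. ∎

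For $\alpha<1/2$, classical strategies must reveal $\Omega(n)$ bits [3]. The quantum-classical separation in information is therefore $2^{-\Theta(n)}$ versus $\Theta(n)$.

## V. Robustness against entanglement

We now count the qubits sent when the players share an arbitrary entangled state. As in Ref. [3], Alice may also abort, with probability at most $\delta$ averaged over $x$. Bob must be correct whenever she does not. The ordinary zero-error game is the case $\delta=0$.

**Theorem 7.** *There is a constant $m_0$ such that the following holds for $m\ge m_0$ and $\kappa\le(\ln m)/200$. Every one-way entanglement-assisted protocol for $\mathrm{EXC}_{n,m}$ with abort probability at most $\delta<1$ and a $q$-qubit message satisfies*

$$q\ \ge\ \frac{n\ln m\,\log m}{2400\,m^2}-\frac12\log\frac1{1-\delta}.$$

*Proof.* The details are in Appendix E. With a $q$-qubit message, there is one state $\sigma$ such that $4^{-q}\rho_x\le\sigma$ for every $x$. The spectral mismatch behind Theorem 4 limits how much of $\sigma$ can lie in the range of $\Pi(x)$. Each block of about $100m^2/\ln m$ input bits reduces this amount by a factor $m^{1/3}$, and the reductions from disjoint blocks multiply. ∎

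**Corollary 8.** *Fix $\delta\in[0,1)$, and suppose that $2\ln\ln n\le\kappa\le(\ln n)/400$. Then $\bar Q_{IC}\in O(\kappa e^{-\kappa}\log n)$ tends to zero, while the one-way entanglement-assisted communication complexity is $\Omega(\kappa^{-1}\log^2n)\subseteq\Omega(\log n)$.*

*Proof.* Here $\ln m\ge\frac12\ln n$, so Theorem 7 applies. The information bound follows from Theorem 2 and Lemma 1. ∎

A promise makes both sides of the gap polynomial. Give Alice $J=\lceil m^{1/200}\rceil$ blocks of $N=\lceil100m^2/\ln m\rceil$ bits, and promise that $y$ lies within one block. Sending the message of Theorem 2 for each block reveals $O(m^{-1/200}\log^2m)$ bits. The proof of Theorem 7 uses only sets $y$ inside blocks, so it gives $q\in\Omega(m^{1/200}\log m)$. In terms of the input length $n=JN$, the gap is $n^{-\Omega(1)}$ versus $n^{\Omega(1)}$, with arbitrary prior entanglement.

## VI. Concluding remarks

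The quantum information complexity of zero-error exclusion has two regimes. Up to $m=\sqrt n$, encoding the bits separately is optimal to within a constant. Beyond that point, joint encoding gives an exponential decay governed by $\Lambda$. The bound $\Omega(e^{-\kappa}\log n)$ and the entanglement-assisted communication bound share a cause: the eigenvalues of Bob's state cannot match those of any state that is independent of $x$.

Two gaps remain. Corollary 5 leaves a factor polynomial in $\kappa$, so the threshold in $\kappa$ is located only to within an additive $\ln\ln\ln n$. Also, for fixed $\delta>0$, the steering protocol of Ref. [3] uses $O(n/m)$ bits, whereas Theorem 7 gives $\Omega(nm^{-2}\log^2m)$ and applies only for $\kappa\le(\ln m)/200$. We have not tried to optimize the numerical constants.

## Appendix A: Proof of Lemma 1

For independent uniform $y,y'$, Eq. (3) says that $\Lambda=\mathbb E\,2^{|y\cap y'|}$. Since $\mathbb E|y\cap y'|=\kappa$, Jensen's inequality gives $\Lambda\ge2^\kappa$. The terms $k=0,1$ give $\Lambda\ge1+\kappa$. From $\pi_k\le(m/n)^k$ we get $\Lambda\le(1+m^2/n^2)^n\le e^\kappa$.

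The $k$-th term of Eq. (3) is at least

$$\frac{(m-k)^{2k}}{k!\,n^k}=\frac{\kappa^k}{k!}\Big(1-\frac km\Big)^{2k}.$$

Suppose that $1\le\kappa\le\ln n$ and $k\le2\kappa$. For large $n$, the last factor is at least $1-8\kappa^2/m\ge1/2$. Markov's inequality for the Poisson distribution gives $\sum_{k\le2\kappa}\kappa^k/k!\ge e^\kappa/2$. Thus $\Lambda\ge e^\kappa/4$.

Finally, for $\kappa\geq1$ the single term $k=\lfloor\kappa\rfloor$ is at least $e^{\kappa-2}\kappa^{-1/2}(1-m/n)^{2\kappa}$. This proves the last assertion. ∎

## Appendix B: Detailed proof of Theorem 2

**Bob's measurement.** Suppose that the amplitudes in Eq. (4) satisfy Eq. (5) for $0\le i\le n-m$. Bob measures the qubits outside $y$ and obtains $t\subseteq[n]\setminus y$. His remaining state is proportional to

$$\sum_{s\subseteq y}a_{|t|+|s|}\,\chi_s(x)\,|s\rangle.$$

The largest of the numbers $a_{|t|+|s|}$ is $a_{|t|}$, and by Eq. (5) it is at most the sum of the others. These numbers are therefore the side lengths of a closed, possibly degenerate, polygon. That is, there are phases $\omega_{t,s}$ with $\sum_s\overline{\omega_{t,s}}\,a_{|t|+|s|}=0$. Bob measures in the orthonormal basis

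$$|\zeta_{t,z}\rangle=2^{-m/2}\sum_{s\subseteq y}\omega_{t,s}\,\chi_s(z)\,|s\rangle,\qquad z\in\{0,1\}^y,$$

and outputs $z$. The outcome $z=x_y$ has amplitude zero, so he always wins.

**Information cost.** Every mixture of the states $|\psi_x\rangle$ has the same diagonal $p(r)\propto a_{|r|}^2$. Dephasing cannot decrease entropy. Hence $I(X:B|Y)\le H(p)$ for every input distribution.

The PJO amplitudes satisfy Eq. (5) with equality. For them, $p$ is a product distribution with bit probability $\Theta(m^{-2})$, which recovers the bound $O(nm^{-2}\log m)$.

**The new amplitudes.** Let $\kappa\ge1$, so that $\Lambda\ge2$. Define

$$b_1=\frac mn,\qquad b_{k+1}=b_k\max\Big\{\frac{m-k}{n-k},\frac1m\Big\}\quad(1\le k<n),$$

and put $a_0=1$ and $a_k=b_k/(\Lambda-1)$ for $k\ge1$. Since $\Lambda-1\ge\kappa$, we have $a_1\le1/m$. The sequence is thus nonincreasing.

For $k\le m$ we have $b_k\ge\pi_k$. Therefore

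$$\sum_{k=1}^m\binom mka_k\ \ge\ \frac1{\Lambda-1}\sum_{k=1}^m\binom mk\pi_k=1,$$

which is Eq. (5) for $i=0$. For $i\ge1$, Eq. (5) follows from $ma_{i+1}\ge a_i$.

**Entropy estimate.** Put $w_k=\binom nkb_k^2$ and $W=\sum_{k\ge1}w_k$. Then $w_1=\kappa$, and

$$(k+1)\frac{w_{k+1}}{w_k}=(n-k)\max\Big\{\frac{m-k}{n-k},\frac1m\Big\}^2\le\max\{\kappa,1/\kappa\}=\kappa.\tag{8}$$

The ratio $(m-k)/(n-k)$ is nonincreasing in $k$. Let $k_0$ be the first $k\ge1$ at which it is less than $1/m$, with $k_0=n$ if there is none. Then $k_0\le m$, and $b_k=\pi_k$ for $k\le k_0$. Hence $\sum_{k=1}^{k_0}w_k\le\Lambda-1$.

For $k\ge k_0$ we have $w_{k+1}/w_k\le1/(\kappa(k+1))\le1/2$. Summing this geometric tail, and then using Eq. (8), gives

$$W\le2(\Lambda-1),\qquad\sum_kkw_k\le\kappa(1+W)\le2\kappa\Lambda.$$

The normalizing constant of $p$ is at least $a_0^2=1$. So, for $r$ drawn from $p$,

$$\epsilon:=\Pr[r\ne\emptyset]\le\frac4\Lambda,\qquad\nu:=\mathbb E_p|r|\le\frac{8\kappa}\Lambda.$$

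A random positive integer has entropy at most its mean, by comparison with the distribution $2^{-k}$. Thus $H(|r|)\le h(\epsilon)+\nu$. Given $|r|=k$, there are at most $n^k$ choices of $r$. Consequently

$$H(p)\le h(\epsilon)+\nu+\nu\log n.$$

Since $\Lambda\le e^\kappa$, we have $h(\epsilon)\le(4/\Lambda)\log(e\Lambda)\in O(\kappa/\Lambda)$. The theorem follows. ∎

## Appendix C: Lemmas for Theorems 4 and 7

Throughout this appendix, Bob's POVMs are arbitrary, $n\ge2m$, and $\lambda$ is a real number with $\lambda\ge\max\{1,m^2/n\}$. Set

$$\eta=\tfrac12e^{-\lambda-1},\qquad\varepsilon=C_0\,e^{12\lambda}n^{-1/4},\tag{9}$$

where $C_0$ is a sufficiently large absolute constant. We write $A_+$ for the positive part of a Hermitian operator $A$.

**Lemma 9.** *For every projector $P$ of finite rank $d$ that does not depend on $x$,*

$$\mathbb E\operatorname{Tr}\big(P\,\Pi(x)\,P-(1-\eta)P\big)_+\le\varepsilon d.$$

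*Proof.* Regard $g_T(x)=P\Pi_T(x)P$ as an operator on the range of $P$. It lies between $0$ and $\mathbb 1$, depends only on $x_T$, and decreases as $T$ grows. For a function $A$ of $x$, write $\partial_jA(x)=\frac12[A(x)-A(x\oplus e_j)]$.

*Step 1: choosing $T$.* Let $G(t)$ be the average of $\mathbb E\operatorname{Tr}g_T$ over sets $T$ of size $t$. This is nonincreasing in $t$ and lies in $[0,d]$. With $\ell=\lceil n/(\lambda+1)\rceil$, some $t\in\{n-\ell+1,\dots,n\}$ therefore satisfies $G(t-1)-G(t)\le d/\ell$. By averaging, some $T$ of size $t$ satisfies

$$\sum_{j\in T}\mathbb E\operatorname{Tr}\big(g_{T\setminus\{j\}}-g_T\big)\le\frac{td}\ell\le(\lambda+1)d.$$

Fix this $T$ and write $g=g_T$. Since $t>n\lambda/(\lambda+1)$,

$$t\ge n/2\ge m,\qquad m^2/t\le\lambda+1.\tag{10}$$

The operator $\Delta_j=g_{T\setminus\{j\}}-g$ is positive, and $g_{T\setminus\{j\}}$ does not depend on $x_j$. Hence $\partial_jg=-\partial_j\Delta_j$, and $\mathbb E\|\partial_jg\|_1\le\mathbb E\operatorname{Tr}\Delta_j$. We conclude that

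$$\sum_{j\in T}\mathbb E\|\partial_jg\|_1\le(\lambda+1)d.\tag{11}$$

*Step 2: a test operator.* Let $\theta=1-2\eta$ and $\phi(x)=(g(x)-\theta)_+^2$, so that $0\le\phi\le\mathbb 1$. We claim that

$$\|\partial_j\phi\|_1\le C_1\|\partial_jg\|_1\tag{12}$$

for an absolute constant $C_1$.

To see this, fix a compactly supported function $f$ with Lipschitz derivative such that $f(u)=u_+^2$ on $[-1,1]$. Write $f(u)=\int\tilde f(\xi)e^{i\xi u}\,d\xi$. Both $f'$ and $f''$ are square integrable, so $C_1=\int|\xi\tilde f(\xi)|\,d\xi$ is finite by the Cauchy-Schwarz inequality. Duhamel's formula gives $\|e^{i\xi A}-e^{i\xi A'}\|_1\le|\xi|\,\|A-A'\|_1$ for Hermitian matrices $A,A'$. Integrating this bound proves Eq. (12), because $\phi=f(g-\theta)$.

*Step 3: reduction to a covariance.* Put $L=e^{\lambda+1}=1/(2\eta)$. By Lemma 1 and Eq. (10), $L\ge\Lambda_{t,m}$. Define

$$R(x)=P\big(\mathbb 1-F_T(x)/L\big)^2P.$$

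Equation (7) gives $g(x)\le R(x)$ and $\mathbb ER\le\theta\mathbb 1$. As $\phi\ge0$,

$$\mathbb E\operatorname{Tr}(g-\theta)_+^3=\mathbb E\operatorname{Tr}\phi\,(g-\theta)\le\mathbb E\operatorname{Tr}\phi\,(R-\mathbb ER).\tag{13}$$

Decompose $R-\mathbb ER=\sum_{j\in T}R_j$, where $R_j$ collects the Fourier terms $\hat R(s)\chi_s$ with $\max s=j$. Each $R_j$ is Hermitian and changes sign when $x_j$ is flipped. Thus $\mathbb E\operatorname{Tr}\phi R_j=\mathbb E\operatorname{Tr}(\partial_j\phi)R_j$. Apply Hölder's inequality for $\mathbb E\operatorname{Tr}$ with exponents $4/3$ and $4$, and use $\|\partial_j\phi\|\le1$. This gives

$$|\mathbb E\operatorname{Tr}\phi R_j|\le\big(\mathbb E\|\partial_j\phi\|_1\big)^{3/4}\big(\mathbb E\operatorname{Tr}R_j^4\big)^{1/4}.\tag{14}$$

*Step 4: the fourth moment.* Say that a scalar function $a$ *majorizes* an operator-valued function $A$ if $\|\hat A(s)\|\le\hat a(s)$ for all $s$. This relation is preserved under products, because the Fourier coefficients of a product are convolutions.

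Put $\mu=m/t\le1$ and $\chi_i=\chi_{\{i\}}$. By Eq. (6), $\prod_{i\in T}(1+\mu\chi_i)$ majorizes $\mathbb 1-F_T/L$. Its square therefore majorizes $R$. Keeping only the terms that contain $j$, we see that $R_j$ is majorized by

$$2\mu\chi_j\prod_{i\in T\setminus\{j\}}(1+\mu\chi_i)^2.$$

Compare the constant Fourier coefficients of the fourth powers. Since $\mathbb E(1+\mu\chi_i)^8\le\cosh8\mu\le e^{32\mu^2}$ and $\mu^2t\le\lambda+1$,

$$\mathbb E\operatorname{Tr}R_j^4\le16\mu^4e^{32(\lambda+1)}d.\tag{15}$$

*Step 5: conclusion.* By concavity and Eqs. (11) and (12),

$$\sum_{j\in T}\big(\mathbb E\|\partial_j\phi\|_1\big)^{3/4}\le t^{1/4}\big(C_1(\lambda+1)d\big)^{3/4}.$$

Combine this with Eqs. (13)–(15), using $\mu\le\sqrt{(\lambda+1)/t}$ and $t\ge n/2$. For an absolute constant $C_2$ we obtain

$$\mathbb E\operatorname{Tr}(g-\theta)_+^3\le C_2(\lambda+1)^{5/4}e^{8\lambda}n^{-1/4}d.$$

For real $u$, $(u-1+\eta)_+\le\eta^{-2}(u-\theta)_+^3$. Moreover, $\eta^{-2}=4e^{2\lambda+2}$ and $(\lambda+1)^{5/4}\le e^{2\lambda}$. Hence $\mathbb E\operatorname{Tr}(g-1+\eta)_+\le\varepsilon d$.

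Finally, $P\Pi(x)P\le g(x)$, and $A\mapsto\operatorname{Tr}A_+$ is monotone. ∎

The next lemma turns this rank bound into a statement about eigenvalues. Let $\rho_x$ be positive trace-class operators supported in the range of $\Pi(x)$, and let $\sigma$ be any state. Take spectral decompositions

$$\rho_x=\sum_ip_i|v_i\rangle\langle v_i|,\qquad\sigma=\sum_jp'_j|u_j\rangle\langle u_j|,$$

where every $p_i>0$ and $\{u_j\}$ is a complete orthonormal basis. Put $c_{ij}=|\langle v_i|u_j\rangle|^2$. The dependence of $p_i$, $v_i$, and $c_{ij}$ on $x$ is left implicit.

**Lemma 10.** *For every $\Gamma>0$,*

$$\mathbb E\sum_{i,j}c_{ij}\,(p_i-\Gamma p'_j)_+\ \ge\ \eta\,\mathbb E\operatorname{Tr}\rho_x-\varepsilon\Gamma.$$

*Proof.* For $u>0$, let $Q_x(u)$ project onto the eigenvalues of $\rho_x$ above $u$. Let $P(u)$ project onto the eigenvalues of $\sigma$ above $u/\Gamma$. Both have finite rank, and $Q_x(u)\le\Pi(x)$. Suppressing arguments,

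$$\operatorname{Tr}QP=\operatorname{Tr}Q\,\Pi P\Pi\le(1-\eta)\operatorname{Tr}Q+\operatorname{Tr}\big(\Pi P\Pi-(1-\eta)\mathbb 1\big)_+.$$

The operators $\Pi P\Pi$ and $P\Pi P$ have the same nonzero eigenvalues. Lemma 9 therefore gives

$$\mathbb E\operatorname{Tr}Q_x(u)P(u)\le(1-\eta)\,\mathbb E\operatorname{Tr}Q_x(u)+\varepsilon\operatorname{Tr}P(u).$$

Integrating over $u>0$ yields

$$\mathbb E\sum_{i,j}c_{ij}\min\{p_i,\Gamma p'_j\}\le(1-\eta)\,\mathbb E\operatorname{Tr}\rho_x+\varepsilon\Gamma.$$

Subtract this from $\mathbb E\sum_{i,j}c_{ij}p_i=\mathbb E\operatorname{Tr}\rho_x$. ∎

## Appendix D: Detailed proof of Theorem 4

**(a)** For large $n$ we have $n\ge2m$. Apply Lemma 10 with $\lambda=\kappa$ and $\sigma=\mathbb E\rho_x$, and choose

$$\Gamma=\frac\eta{2\varepsilon}=\frac{n^{1/4}e^{-13\kappa-1}}{4C_0}.$$

The right-hand side of the lemma is then $\eta/2$. Since $\kappa\le(\ln n)/100$, we have $\Gamma\ge e\,n^{1/10}$ for large $n$.

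Expanding the relative entropy in the two eigenbases gives

$$(\ln2)\,D(\rho_x\|\sigma)\ \ge\ \sum_{i,j}c_{ij}\Big(p_i\ln\frac{p_i}{p'_j}-p_i+p'_j\Big).$$

This is an inequality only because we omit the nonnegative terms from the kernel of $\rho_x$. Every term in the sum is nonnegative. When $p_i>\Gamma p'_j$, the bracket is at least $p_i(\ln\Gamma-1)$. So in all cases the bracket is at least $(p_i-\Gamma p'_j)_+(\ln\Gamma-1)$. Averaging over $x$, we obtain

$$\mathbb E\,D(\rho_x\|\sigma)\ \ge\ \frac\eta2\cdot\frac{\log n}{10}=\frac{e^{-\kappa}\log n}{40e}.$$

**(b)** Choose $\lfloor n/m^2\rfloor$ disjoint blocks of $m^2$ positions, and let $X_k$ be Alice's input on block $k$. Average $\rho_x$ over the bits outside that block. The resulting states, together with Bob's POVMs for the sets $y$ inside the block, satisfy Eq. (1) for $\mathrm{EXC}_{m^2,m}$.

That game has $\kappa=1$. For large $m$, the proof of (a) gives $I(X_k:B)\in\Omega(\log m)$. For the finitely many remaining $m$, the proof of Theorem 3 gives $I(X_k:B)\ge1/e$, which is again $\Omega(\log m)$. The $X_k$ are independent, so the chain rule gives

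$$I(X:B)\ge\sum_kI(X_k:B)\in\Omega(nm^{-2}\log m).\qquad∎$$

## Appendix E: Detailed proof of Theorem 7

Set $N=\lceil100m^2/\ln m\rceil$. We first treat a single block of $N$ bits.

**Lemma 11.** *Let $m$ be sufficiently large, and fix any POVMs for $\mathrm{EXC}_{N,m}$. Suppose that $\sigma$ is positive and trace class, that $0\le\rho_x\le\sigma$ for all $x\in\{0,1\}^N$, and that $\rho_x$ is supported in the range of $\Pi(x)$. Then*

$$\mathbb E\operatorname{Tr}\rho_x\le m^{-1/3}\operatorname{Tr}\sigma.$$

*Proof.* The case $\sigma=0$ is trivial, so normalize $\sigma$ to a state. Put $w=\mathbb E\operatorname{Tr}\rho_x$. For large $m$, the hypotheses of Appendix C hold with $N$ in place of $n$ and with $\lambda=(\ln m)/100$.

From $p_i|v_i\rangle\langle v_i|\le\sigma$ we get $c_{ij}=0$ whenever $p'_j=0$, and

$$p_i\sum_{j:\,p'_j>0}\frac{c_{ij}}{p'_j}\le1.$$

For $p'>0$ we also have $(p-\Gamma p')_+\le p^2/(4\Gamma p')$. Lemma 10 thus gives

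$$\eta w-\varepsilon\Gamma\le\frac w{4\Gamma}.$$

Taking $\Gamma=1/\eta$ yields

$$w\le\frac{4\varepsilon}{3\eta^2}\in O\big(e^{14\lambda}N^{-1/4}\big)=O\big(m^{-0.36}(\ln m)^{1/4}\big).$$

This is at most $m^{-1/3}$ for large $m$. ∎

To combine blocks, we use the shorted operator of Krein and of Anderson and Trapp [17]. For a bounded positive operator $\sigma$ and a closed subspace $V$, the set of operators $\tau$ with $0\le\tau\le\sigma$ and range in $V$ has a largest element in the operator order. We denote it by $\sigma_V$.

*Proof of Theorem 7.* Let $\sigma_0$ be Bob's marginal of the shared state. Let $\tilde\rho_x$ be the joint state of the $q$-qubit message and Bob's share, including the runs in which Alice aborts. Its marginal on Bob's share is $\sigma_0$ for every $x$. Conjugating the message by all $4^q$ Pauli operators and averaging shows that

$$4^{-q}\tilde\rho_x\le\sigma:=2^{-q}\mathbb 1\otimes\sigma_0.$$

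Let $\rho_x\le\tilde\rho_x$ be the subnormalized state of the runs without an abort. It satisfies Eq. (1), and $\mathbb E\operatorname{Tr}\rho_x\ge1-\delta$.

The hypothesis on $\kappa$ gives $n\ge200m^2/\ln m\ge N$. Choose $J=\lfloor n/N\rfloor$ disjoint blocks $T_1,\dots,T_J$ of size $N$. Then

$$J\ge\frac{n\ln m}{400m^2}.$$

Let $V_k(x)$ be the intersection of the ranges of $\Pi_{T_1}(x),\dots,\Pi_{T_k}(x)$. Define $\tau_k(x)=\sigma_{V_k(x)}$, with $\tau_0=\sigma$. The operator $\tau_k$ depends only on the first $k$ blocks of $x$ and is supported in the range of $\Pi_{T_k}(x)$. By maximality of $\tau_{k-1}$, it satisfies $\tau_k\le\tau_{k-1}$.

Fix the first $k-1$ blocks and apply Lemma 11 to block $k$, with $\tau_{k-1}$ as the dominating operator. Averaging over the earlier blocks gives

$$\mathbb E\operatorname{Tr}\tau_k\le m^{-1/3}\,\mathbb E\operatorname{Tr}\tau_{k-1}.$$

Finally, $4^{-q}\rho_x$ is at most $\sigma$ and is supported in $V_J(x)$. Hence $4^{-q}\rho_x\le\tau_J(x)$, and

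$$(1-\delta)\,4^{-q}\le\mathbb E\operatorname{Tr}\tau_J\le m^{-J/3}.$$

Thus $q\ge\frac J6\log m-\frac12\log\frac1{1-\delta}$. Substituting the bound on $J$ completes the proof. ∎
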